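# How much invariance a consistent variable selection criterion can have when dimension exceeds sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oda (2020) gave variable selection criteria for multivariate linear regression that are consistent for any number $p$ of responses. They are invariant under rotations and a common rescaling of the responses. We study how far this invariance can be enlarged. The diagonally weighted criteria that he proposed for this purpose fail when $p\ge n$, for every nonrandom tuning and even under normality. We then consider split reductive groups of transformations, which include the diagonal, block diagonal, Kronecker product and general linear groups. To each group we attach an explicit index $\nu$, obtained from Weyl's dimension formula. If $\nu/n\to0$, an invariant criterion is consistent under Oda's assumptions, provided that the errors are normal, or are independent with bounded directional kurtosis and the leverages are $O(1/n)$. If $\nu/n$ exceeds an absolute constant, no invariant rule is consistent for all normal models satisfying his assumptions. For example, $\nu$ has order $\log p$ for changes of units, $a+b$ for $a\times b$ matrix responses, and $\log p\log\log p$ for $2\times\cdots\times2$ arrays.

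*2020 Mathematics Subject Classification.* Primary 62J05; Secondary 62H15, 22E46.

*Key words and phrases.* Highest weight, Invariance, Lower bound, Multivariate linear regression, Selection consistency.

## 1. Introduction

Multivariate linear regression describes an $n\times p$ response matrix $Y$ by
$$Y=X\Theta+\mathcal E,$$
where $X$ is a nonrandom $n\times k$ matrix of rank $k<n$. A selection rule $\hat j(Y)$ chooses a subset of the columns of $X$. It is consistent if it chooses the true subset with probability tending to one. One also wants the choice not to depend on the coordinates in which the responses were recorded. For a group $\mathcal H$ of nonsingular $p\times p$ matrices, a rule is *$\mathcal H$-invariant* if
$$\hat j(YH')=\hat j(Y)\qquad(H\in\mathcal H).$$

The classical $C_p$ criterion and the knock-one-out method of Bai *et al.* (2023) are invariant under all nonsingular matrices, but they need $p<n$. Oda (2020) introduced scalar-type and ridge-type generalized $C_p$ criteria and proved their consistency with no restriction on $p$. Their invariance group consists of scalar multiples of orthogonal matrices. In his concluding section he noted this loss of invariance and proposed studying diagonal weights, which would remove the dependence on the units of the responses.

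Related results concern particular groups or other questions. Fully invariant tests of a mean are trivial when $p\ge n$ (see Lehmann and Romano, 2005). Srivastava and Du (2008) and Cai *et al.* (2014) constructed standardized tests of sum type and maximum type under growth conditions on $p$. Blanchard and Fermanian (2021) found the Euclidean separation rate under unknown covariance, and Abdalla *et al.* (2026) studied mean shift detection through the geometry of the alternatives. Perry *et al.* (2020) bounded detection thresholds for spiked tensors with known noise. For general groups, Améndola *et al.* (2021) related the existence of maximum likelihood estimators to invariant theory. In that work the covariance matrix lies in an orbit of the group, whereas here it has no structure.

Our aim is to find the sample size that invariance under a given group requires. For every split reductive group, as defined in subsection 2.2, we show that it has the order of an explicit index $\nu(\mathcal H)$ when the signal level is fixed. The lower bound holds for all invariant rules, already under normality, with an absolute constant. The upper bound is attained by maximizing Oda's scalar-type criterion over the group. It needs normality, or a kurtosis and leverage condition, and we show that this requirement cannot simply be dropped. To our knowledge, matching bounds for a general class of groups have not been given before.

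Section 2 introduces the criterion, the assumptions and the index. Section 3 states the results, and section 4 evaluates the index for common groups. Section 5 discusses the scope of the results. Proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Models, Criteria and Assumptions

For $j\subset\omega=\{1,\dots,k\}$, let $X_j$ consist of the $k_j$ columns $x_a$ with $a\in j$. Let $P_j$ be the projection onto their span, and put $S_j=Y'(I_n-P_j)Y/(n-k_j)$. The true model is
$$Y=\sum_{a\in j_*}x_a\theta_a'+\mathcal E.$$
The rows $\varepsilon_1',\dots,\varepsilon_n'$ of $\mathcal E$ are independent copies of $\varepsilon'$, with mean zero and positive definite covariance matrix $\Sigma_*$. Oda's class of criteria and his scalar-type criterion are
$$\mathcal L(j|\alpha,G)=(n-k_j)\operatorname{tr}(S_jG^{-1})+\alpha pk_j,\qquad SGC_p(j|\alpha)=(n-k_j)\frac{\operatorname{tr}S_j}{\operatorname{tr}S_\omega}+\alpha k_j.$$
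Following the union–intersection principle of Roy (1953), we define the *maximized generalized $C_p$ criterion*
$$MGC_p(j|\alpha)=(n-k_j)\sup_{H\in\mathcal H}\frac{\operatorname{tr}(HS_jH')}{\operatorname{tr}(HS_\omega H')}+\alpha k_j. \tag{1}$$
It is minimized over a fixed family $\mathcal J$ of subsets, with ties broken in a fixed order. The resulting rule is $\mathcal H$-invariant.

Limits are taken as $n\to\infty$ with $k$ and $j_*$ fixed. The dimension, group, design and parameters may depend on $n$ arbitrarily. Put $\mathcal J_-=\{j\in\mathcal J: j\not\supset j_*\}$. Oda's assumptions take the following form.

- **A1.** $j_*\in\mathcal J$.
- **A2.** $\operatorname{tr}\Sigma_*=O(p)$.
- **A3.** $E\|\varepsilon\|^4=O\{(\operatorname{tr}\Sigma_*)^2\}$.
- **A4.** Each $j\in\mathcal J_-$ omits some $a\in j_*$ with $\liminf n^{-1}x_a'(I_n-P_{\omega\setminus\{a\}})x_a>0$ and $\liminf p^{-1}\|\theta_a\|^2>0$.

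Let $\delta_j$ be the Frobenius norm of $(I_n-P_j)E[Y]$. For $a\in j_*\setminus j$ we have $\delta_j^2\ge x_a'(I_n-P_{\omega\setminus\{a\}})x_a\|\theta_a\|^2$. Hence A2 and A4 provide a constant $\gamma\in(0,1]$ such that, for large $n$,
$$\delta_j^2\ge\gamma n\operatorname{tr}\Sigma_*\qquad(j\in\mathcal J_-). \tag{2}$$

The upper bound uses the following strengthening of A3.

- **A5.** Either $\varepsilon$ is normal, or there is a constant $\kappa$ such that $E(u'\varepsilon)^4\le\kappa(u'\Sigma_*u)^2$ for all $u$ and $\max_i(P_\omega)_{ii}\le\kappa/n$.

In the normal case we put $\kappa=\max\{3,2k\}$. The kurtosis bound holds for all four distributions in Oda's simulations. The inconsistency statements use a regular design and a nontrivial family of candidates.

- **D.** The eigenvalues of $X'X/n$ stay in a compact subset of $(0,\infty)$, and $\mathcal J$ contains subsets $j_0$ and $j_1=j_0\cup\{\ell\}$ with $\ell\notin j_0$.

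Let $\mathcal N$ be the class of sequences of normal models satisfying A1–A4. A rule is *consistent on* a class if it is consistent along every sequence in that class.

### 2.2. Groups and Their Index

Criterion (1) depends on $\mathcal H$ only through the matrices $H'H$, which we call *weight matrices*. We call $\mathcal H$ *split reductive* if the following two conditions hold.

- **G1.** $\mathcal H$ contains the positive scalar matrices, and $\{H'H:H\in\mathcal H\}=\{e^B:B\in\mathfrak p\}$ for a linear space $\mathfrak p$ of symmetric matrices with $[[\mathfrak p,\mathfrak p],\mathfrak p]\subset\mathfrak p$.
- **G2.** The Lie algebra $\mathfrak g=\mathfrak k+\mathfrak p$, where $\mathfrak k=[\mathfrak p,\mathfrak p]$, has a maximal abelian subalgebra $\mathfrak a$ contained in $\mathfrak p$.

The name refers to $\mathfrak g$, which is then a split reductive Lie algebra with Cartan subalgebra $\mathfrak a$. Let $K$ be the compact group generated by $\exp\mathfrak k$, and fix a positive system of roots. For a positive coroot $\beta$, its height $\operatorname{ht}\beta$ is the sum of its coefficients in the simple coroots. We use two standard facts (Humphreys, 1972; Knapp, 2002).

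**F1.** $\mathbb R^p$ is an orthogonal sum of absolutely irreducible $\mathfrak g$-modules. Summands with the same highest weight $\mu\in\mathfrak a^*$ are isometric copies of one module $V_\mu$. For $B$ in the open positive chamber of $\mathfrak a$, the largest eigenvalue of $B$ on $V_\mu$ is $\mu(B)$. This eigenvalue is simple, and its eigenvector is the unit highest weight vector $v_\mu$.

**F2.** For an integer $s\ge1$, the submodule of $V_\mu^{\otimes s}$ generated by $v_\mu^{\otimes s}$ is irreducible with highest weight $s\mu$. By Weyl's formula, its dimension is
$$D_\mu(s)=\prod_{\beta>0}\Bigl(1+\frac{s\,\mu(\beta)}{\operatorname{ht}\beta}\Bigr),$$
where the $\mu(\beta)$ are nonnegative integers.

Let $\mathcal M$ be the set of distinct highest weights in $\mathbb R^p$. The *index* of $\mathcal H$ is
$$\nu=\nu(\mathcal H)=\log\#\mathcal M+\max_{\mu\in\mathcal M}s_\mu,\qquad s_\mu=\min\{s\in\{1,2,\dots\}:D_\mu(s)\le e^s\}. \tag{3}$$

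## 3. Main Results

### 3.1. Two Obstructions

We first examine the weights proposed in Oda (2020, section 5). Let $S_D$ be the diagonal part of $S_\omega$. The next result is proved in Appendix A.

**Proposition 1.** *Suppose that D holds and $p\ge n$. Let $G=S_D$ or $G=S_\omega+\lambda^{-1}S_D$. For no nonrandom sequences $\alpha,\lambda\in(0,\infty)$ is the minimizer of $\mathcal L(j|\alpha,G)$ consistent on $\mathcal N$.*

The second obstruction concerns all rules. It rests on the idea of Bahadur and Savage (1956) and is proved in Appendix B.

**Theorem 1.** *Suppose that D holds with $x_\ell=1_n$. For each $n$, let $\mathcal H$ satisfy G1 and contain a matrix that is not a multiple of an orthogonal matrix. Then no $\mathcal H$-invariant rule is consistent on the class of all sequences satisfying A1–A4.*

Thus, when the intercept is subject to selection, Oda's group is the largest group satisfying G1 that his assumptions permit. Larger groups become possible under A5.

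### 3.2. Conditions for Consistency of the $MGC_p$ Criterion

We begin with properties of $D_\mu$, proved in Appendix C. Put
$$d_\mu=\#\{\beta>0:\mu(\beta)>0\},\qquad u_\mu=\inf_{s\in\{1,2,\dots\}}sD_\mu(s)^{1/(2s)}.$$

**Lemma 1.** *For every $\mu\in\mathcal M$, the following hold.*

(i) *$D_\mu(s)\ge\prod_{i=1}^{d_\mu}(1+s/i)$, and $d_\mu\le2s_\mu$.*

(ii) *$\log D_\mu(s)\le4(ss_\mu)^{1/2}$ for $s\ge s_\mu$.*

(iii) *$s_\mu\le C\max\{d_\mu,u_\mu\}$ for an absolute constant $C$.*

The next lemma controls the noise uniformly over the group, whatever $\Sigma_*$ is. Its proof, in Appendix D, uses Barvinok's (2002) idea of bounding a supremum by a high moment and the dimension of a space of polynomials.

**Lemma 2.** *Under G1, G2 and A5, there is $C_0=C_0(k,\kappa)\ge1$ such that, for every integer $s$ with $\nu\le s\le n/C_0$,*
$$P\Bigl(\sup_{H\in\mathcal H}\frac{\operatorname{tr}(H\mathcal E'P_\omega\mathcal EH')}{\operatorname{tr}(HS_\omega H')}>C_0s\Bigr)\le(2k+1)e^{-s}.$$

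This gives the following conditions on the penalty (see Appendix E).

**Theorem 2.** *Suppose that G1, G2, A1, A2, A4 and A5 hold, and let $\gamma$ satisfy (2). There is $C=C(k,\kappa)$ such that the $MGC_p$ criterion is consistent if*
$$\alpha\to\infty\quad\text{and}\quad C\nu\le\alpha\le\gamma n/C\ \text{ for all large }n.$$
*In particular, it is consistent if $\alpha/\nu\to\infty$ and $\alpha/n\to0$.*

For Oda's group, $\nu=1$, and the last two conditions are his conditions for $SGC_p$.

### 3.3. A Lower Bound for All Invariant Rules

Call a pair $(\theta,\Sigma)$, with $\Sigma$ positive definite, *visible* if some weight matrix $W$ satisfies
$$\theta'W\theta\ge\tfrac12\operatorname{tr}(W\Sigma). \tag{4}$$
Fix $c\in\mathbb R^n$ with $\|c\|^2=n$. Let $P_{\theta,\Sigma}$ be the law of $c\theta'+\mathcal E$ when the errors are $N_p(0,\Sigma)$. The following lemma is proved in Appendix F by the second moment method.

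**Lemma 3.** *There is an absolute constant $C$ with the following property. If G1 and G2 hold and $n\le\nu/C$, there are a positive definite $\Sigma_0$ and a prior $\pi$ on visible pairs such that*
$$\chi^2\Bigl(\int P_{\theta,\Sigma}\,d\pi\ \Big\|\ P_{0,\Sigma_0}\Bigr)\le\frac{Cn}{\nu}.$$
*The triples $(\theta,\Sigma,W)$ in (4) can be chosen from a compact set.*

Our main result follows. It and its corollary are proved in Appendix G.

**Theorem 3.** *Let $\mathcal H$ satisfy G1 and G2, let $X$ have rank $k$, and let $j_1=j_0\cup\{\ell\}$ with $\ell\notin j_0$. For every $\mathcal H$-invariant rule $\hat j$, there is a normal model with*
$$j_*\in\{j_0,j_1\},\qquad\operatorname{tr}\Sigma_*=p,\qquad\|x_a\|^2\|\theta_a\|^2\ge np/2\quad(a\in j_*), \tag{5}$$
*under which*
$$P(\hat j=j_*)\le\frac12+C\sqrt{\frac n\nu}.$$
*The constant $C$ is absolute.*

Under D, the models (5) satisfy A1–A5, and (2) holds with $\gamma$ depending only on the design. Theorems 2 and 3 therefore match up to a factor that depends on neither $p$ nor the group.

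**Corollary 1.** *Suppose that D, G1 and G2 hold.*

(i) *If $\nu/n\to0$, the $MGC_p$ criterion with $\alpha=(n\nu)^{1/2}$ is consistent on $\mathcal N$.*

(ii) *If $\limsup\nu/n$ exceeds a certain absolute constant, no $\mathcal H$-invariant rule is consistent on $\mathcal N$.*

(iii) *A rule that is invariant under all nonsingular diagonal matrices and consistent on $\mathcal N$ exists if and only if $\log p=o(n)$.*

## 4. Examples

Table 1 lists groups satisfying G1 and G2. The symbol $\asymp$ denotes equality up to absolute constant factors.

**Table 1.** The index of some groups.

| Transformations of a response | $\nu$ |
|---|---|
| Multiples of orthogonal matrices | $1$ |
| Diagonal matrices | $1+\log p$ |
| $\operatorname{diag}(e^{a+bt_1},\dots,e^{a+bt_p})$, $a,b\in\mathbb R$, with fixed distinct $t_i$ | $1+\log p$ |
| Block diagonal matrices with $g$ blocks, the largest of size $b$ | $\asymp b+\log g$ |
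| $Z\mapsto AZB'$ on $a\times b$ matrices | $\asymp a+b$ |
| $Z\mapsto AZA'$ on symmetric $a\times a$ matrices, with the Frobenius norm | $\asymp a$ |
| $A_1\otimes\cdots\otimes A_q$ on $a\times\cdots\times a$ arrays, $a,q\ge2$ | $\asymp aq\log q$ |
| All nonsingular, or all nonsingular lower triangular, matrices | $\asymp p$ |

In the first three rows there are no roots, so $s_\mu=1$. For the other rows, consider the Kronecker product of the general linear groups of sizes $d_i+1\ge2$. It has one highest weight, and
$$D_\mu(s)=\prod_i\binom{s+d_i}{d_i},\qquad d_\mu=d=\sum_id_i.$$
We claim that
$$\nu\asymp L:=\sum_id_i\log(ed/d_i). \tag{6}$$
For $s\ge5L$ we have $\log D_\mu(s)\le L+d\log(2s/d)\le s$. Conversely, Lemma 1(i) gives $s_\mu\ge d/2$, so
$$s_\mu\ge\log D_\mu(s_\mu)\ge\sum_id_i\log\{1+d/(2d_i)\}\ge L/4.$$
This proves (6). A block diagonal group has one highest weight for each block. For symmetric matrices, $d_\mu=a-1$ and $D_\mu(s)=\binom{2s+a-1}{a-1}\le\binom{s+a-1}{a-1}^2$. These facts give the remaining entries.

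The dimension of the group does not determine the index. The third row is a two-dimensional group, which could describe an exponential tilt of a spectrum across wavelengths $t_i$. It costs as much as arbitrary changes of units.

## 5. Conclusions and Discussions

For split reductive groups, under A5 and at a fixed signal level, invariant selection needs a sample size of order $\nu$. Oda's criteria lie at one end of the range, with $\nu=1$, and fully invariant criteria lie at the other, with $\nu\asymp p$. Independence of units is attainable when $p>n$ and $\log p=o(n)$. For this group, (1) is simply the maximum of the $p$ univariate generalized $C_p$ criteria.

The index differs from the sample size needed for likelihood estimation within the group model. For square matrix responses, a bounded number of observations ensures that the Kronecker maximum likelihood estimator exists (Derksen and Makam, 2021), whereas $\nu\asymp\sqrt p$.

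Our lower bounds use the freedom, allowed by A2 and A4, to concentrate both variance and signal in a few directions. Narrower classes of models may permit smaller samples. We have not treated groups violating G2, optimal constants, or the cost of computing (1), which may be high for arrays.

## Appendix

### A. Proof of Proposition 1

Up to a nonrandom factor, $G$ equals $\tilde G=(1-w)S_\omega+wS_D$ with $0<w\le1$. Put $\tilde x=(I_n-P_{j_0})x_\ell$ and $z=Y'\tilde x/\|\tilde x\|$. Under normality, $z$ is independent of $S_\omega$. The criterion decides between $j_0$ and $j_1$ by comparing $T=z'\tilde G^{-1}z$ with a nonrandom threshold $c_n$.

Suppose that it is consistent on $\mathcal N$. We consider three models, each with $\theta_a=1_p$ for $a\in j_0$.

First let $j_*=j_0$ and $\Sigma_*=I_p$. Then $T\ge\|z\|^4/z'\tilde Gz$ and $E[z'\tilde Gz]=p$. Markov's inequality gives $P(T>p/8)\ge3/4-o(1)$. Hence $c_n\ge p/8\ge n/8$ eventually.

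Next let $j_*=j_0$ and $\Sigma_*=1_p1_p'$. Put $\rho_p=(1-w+w/p)^{-1}\ge1$. Then $T/\rho_p$ has the $F_{1,n-k}$ distribution, so $c_n/\rho_p\to\infty$.

Finally let $j_*=j_1$, $\Sigma_*=\operatorname{diag}(p,1_{p-1}1_{p-1}')$ and $\theta_\ell=(np/16)^{1/2}e_1/\|\tilde x\|$. Let $r$ be the residual correlation of the first two responses, and let $t_1,t_2$ be the first two entries of $S_D^{-1/2}z$. The residual correlation matrix dominates $(1-|r|)\operatorname{diag}(1,1_{p-1}1_{p-1}')$. Therefore
$$T\le\frac{t_1^2+\rho_{p-1}t_2^2}{1-|r|}=\frac n{16}\{1+o_P(1)\}+O_P(\rho_p)\le c_n\{1/2+o_P(1)\}.$$
The criterion prefers $j_0$ with probability tending to one, which is a contradiction.

The last two covariance matrices are singular. For fixed $n$, adding independent $N_p(0,\eta I_p)$ errors changes $T$ by a quantity that tends to zero almost surely as $\eta\to0$. Choosing $\eta=\eta_n$ small enough gives positive definite covariance matrices with the same conclusions. □

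### B. Proof of Theorem 1

By G1, the powers of a nonscalar weight matrix are weight matrices. Hence $\mathcal H$ contains a matrix $H$ with singular values $\sigma_1\ge\cdots\ge\sigma_p=1$ and $\sigma_1\ge n^2$. Let $f_1,\dots,f_p$ be its left singular vectors.

Let $\xi$ be $N(1,1)$ with probability $1-n^{-2}$, and equal to $1-n^2$ otherwise. Then $E\xi=0$ and $E(\xi/\sigma_1)^4\le(10+n^6)/n^8\le1$. With independent standard normal variables $g_i$, put
$$\varepsilon=H^{-1}\Bigl\{\sqrt p\,(\xi f_1+g_pf_p)+\sum_{1<i<p}g_if_i\Bigr\}.$$
Then $p\le\operatorname{tr}\Sigma_*\le3p$ and $E\|\varepsilon\|^4=O(p^2)$. With $j_*=j_0$ and $\theta_a=1_p$, this model satisfies A1–A4.

The law of $YH'$ is within total variation distance $1/n$ of a normal model with true subset $j_1$. That model has $\theta_\ell=\sqrt p f_1$, other coefficients $H1_p$, and covariance trace $3p-2$, so it also satisfies A1–A4. For an invariant rule, the two probabilities of correct selection sum to at most $1+1/n$. □

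### C. Proof of Lemma 1

Write $d=d_\mu$, $\phi=\log D_\mu$ and $b_\beta=\mu(\beta)/\operatorname{ht}\beta$. Call $\beta$ *active* if $\mu(\beta)>0$.

In an irreducible root system, every positive root other than the highest can be increased to a root by adding a simple root. Starting from an active simple coroot, we obtain:

(∗) If an irreducible component contains an active coroot, it contains one at every height up to its maximal height.

**(i)** By (∗), the $i$th smallest active height is at most $i$. This gives the product bound. For integer $s$, the product equals $\binom{s+d}{s}\ge(1+d/s)^s$. At $s=s_\mu$ we obtain $d\le(e-1)s_\mu$.

**(ii)** With $y=s/s_\mu\ge1$,
$$\phi(s)\le\phi(s_\mu)+d\log y\le s_\mu(1+2\log y)\le4s_\mu\sqrt y.$$

**(iii)** Since $u_\mu\ge1$, we may assume that $S=s_\mu-1>12d$. Then $\phi(S)>S$, and so $d\ge1$. It suffices to prove, for an absolute constant $C$, that
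$$\phi(s)/s\ge2\log(S/s)-C\qquad(s=1,\dots,S). \tag{C.1}$$
Indeed, (C.1) gives $sD_\mu(s)^{1/(2s)}\ge e^{-C/2}S$ for $s\le S$, and this bound is trivial for $s>S$.

Put $m_i=\sum_{\operatorname{ht}\beta=i}\mu(\beta)$. Let $R$ be the least integer $R\ge3$ with $m_R\le1$. By (∗), $R\le\max\{3,d+1\}\le S$. Call a component *long* if it contains an active coroot of height greater than $10R$.

*Step 1: long components contribute at most $S/2$ to $\phi(S)$.* By (∗) and $m_R\le1$, there is at most one long component. Suppose that there is one, of rank $r$. Heights are at most $29$ in exceptional systems and at most $2r-1$ in classical systems. So the component is classical and $r>5R$.

By (∗), each of its fundamental weights contributes at least one to $m_R$. Since $m_R$ is linear in $\mu$, the restriction of $\mu$ is a fundamental weight, say at node $u$. Moreover, only one coroot of height $R$ involves the simple coroot $\beta_u$.

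Number the nodes in the usual way. The sum of the simple coroots over a connected set of nodes is a coroot. Each case below gives two coroots of height $R$ involving $\beta_u$, and is therefore excluded.

- If $u$ is not an end node, it is interior to a path with at least $r-1$ nodes. Two intervals of $R$ nodes in that path contain it.
- In type $D$ with $u\in\{r-1,r\}$, use the sets $\{r-R,\dots,r-2,u\}$ and $\{r-R+1,\dots,r\}$.
- In type $B$ or $C$ with $u=r$, use $\beta_{r-R+1}+\cdots+\beta_r$ and $(\beta_{r-R+2}+\cdots+\beta_r)+\tilde\beta$. Here $\tilde\beta=\beta_r$ if $\beta_r$ is short, and $\tilde\beta=\beta_{r-1}$ otherwise.

What remains is the defining representation or its dual. Its dimension is at most $2r+1$, and $r\le d$ by (∗). The module in F2 lies in a symmetric power, so the component contributes at most
$$\log\binom{S+2d}{2d}\le2d\Bigl\{1+\log\Bigl(1+\frac S{2d}\Bigr)\Bigr\}\le\frac S2.$$

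*Step 2: the range $R\le s\le S$.* Every active coroot outside the long component has $sb_\beta\ge1/10$, and hence $\log(1+sb_\beta)\ge1/11$. With $y=S/s$,
$$\log(1+Sb_\beta)\le\log(1+sb_\beta)+\log y\le(1+11\log y)\log(1+sb_\beta).$$
By Step 1, the left sides sum to at least $S/2$. Therefore
$$\frac{\phi(s)}s\ge\frac y{2+22\log y}\ge2\log y-C.$$

*Step 3: the range $s<R$.* The function
$$g(b)=s^{-1}\log(1+sb)-R^{-1}\log(1+Rb)$$
is nonnegative and increasing for $b\ge0$. For $\max\{s,3\}\le i<R$ we have $m_i\ge2$. The coroots of height $i$ therefore contribute to $\sum_\beta g(b_\beta)$ at least
$$\min\{2g(1/i),g(2/i)\}\ge\frac2i-\frac{2s}{i^2}-\frac2R\log\Bigl(1+\frac Ri\Bigr).$$
Sum over $i$, using $\sum_{i\ge s}i^{-2}\le2/s$ and $\prod_{i\le R}(1+R/i)\le4^R$. This gives
$$\phi(s)/s-\phi(R)/R\ge2\log(R/s)-9.$$
Together with Step 2 at $R$, it proves (C.1). □

### D. Proof of Lemma 2

Under normality, the joint law of $\mathcal E'P_\omega\mathcal E$ and $\mathcal E'\mathcal E$ depends on $P_\omega$ only through its rank. We may then replace $P_\omega$ by the projection onto $k$ discrete cosine vectors, whose diagonal entries are at most $2k/n$. So it suffices to treat the second case of A5.

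*Step 1: a family of quadratic forms.* Let $\mathcal X_\mu$ be the set of nonzero $x\in V_\mu\otimes\mathbb C$ such that, for every $s$, $x^{\otimes s}$ lies in the complexification of the module in F2. This set contains $v_\mu$ and is preserved by exponentials of elements of $\mathfrak g\otimes\mathbb C$.

Write $y_{\mu,b}$ for the components of $y\in\mathbb R^p$ in the copies of $V_\mu$. Let $\mathcal Q$ be the set of real symmetric matrices $Q$ defined by
$$\|y\|_Q^2:=y'Qy=\sum_b|x^*y_{\mu,b}|^2\qquad(\mu\in\mathcal M,\ x\in\mathcal X_\mu).$$
Put $\tau_Q=\operatorname{tr}(Q\Sigma_*)>0$. By continuity, all suprema over $\mathcal Q$ below can be taken over a countable subset.

Let $\mathcal U_\mu$ be the closure of the unitary group generated by $\exp(\mathfrak k+\sqrt{-1}\,\mathfrak p)$ on $V_\mu\otimes\mathbb C$. It preserves $\mathcal X_\mu$ and acts irreducibly. By Schur's lemma, for $B\in\mathfrak p$,
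$$y'e^By=\sum_\mu\dim V_\mu\int_{\mathcal U_\mu}\sum_b|(e^{B/2}Uv_\mu)^*y_{\mu,b}|^2\,dU. \tag{D.1}$$
Thus every weight matrix is a nonnegative mixture of elements of $\mathcal Q$.

On the part of $\mathcal Q$ belonging to $\mu$, a homogeneous polynomial of degree $s$ in $Q$ is a linear function of $x^{\otimes s}(x^{\otimes s})^*$. Hence these polynomials form a space of functions on $\mathcal Q$ of dimension at most $N(s)=\sum_\mu D_\mu(s)^2$. By Lemma 1(ii),
$$\log N(s)\le9\sqrt{s\nu}\qquad(s\ge\nu). \tag{D.2}$$

Suppose that a random function $f$ takes finitely many values in an $N$-dimensional space of functions on $\mathcal Q$. Then, with $0/0=0$,
$$E\sup_Q\frac{f(Q)^2}{Ef(Q)^2}\le N. \tag{D.3}$$
To see this, write $f=\sum_i\xi_if_i$ with at most $N$ terms, nonrandom $f_i$, and $\xi_i$ orthonormal in $L^2$. By the Cauchy–Schwarz inequality, the supremum is at most $\sum_i\xi_i^2$.

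Below, $r_1,\dots,r_n$ are independent random signs. For the symmetrization, Khintchine and bounded differences inequalities, see Boucheron *et al.* (2013).

*Step 2: the numerator.* Fix a unit vector $a\in\mathbb R^n$. Put $L=128e^5s$ and $B_Q=\sum_ia_i^2\|\varepsilon_i\|_Q^2+\tau_Q$. We show that
$$P\Bigl(\Bigl\|\sum_ia_i\varepsilon_i\Bigr\|_Q^2>LB_Q\text{ for some }Q\Bigr)\le2e^{-s}. \tag{D.4}$$
On this event, fix such a $Q$. Let $(\tilde\varepsilon_i)$ be an independent copy of the errors. By Markov's inequality, with conditional probability at least $1/2$,
$$\Bigl\|\sum_ia_i\tilde\varepsilon_i\Bigr\|_Q^2+\sum_ia_i^2\|\tilde\varepsilon_i\|_Q^2\le4\tau_Q.$$
In that case $y_i=a_i(\varepsilon_i-\tilde\varepsilon_i)$ satisfy $\|\sum_iy_i\|_Q^2>LB_Q/4$ and $\sum_i\|y_i\|_Q^2\le8B_Q$. The $y_i$ are independent and symmetric. So the probability in (D.4) is at most
$$2P\Bigl(\Bigl\|\sum_ir_iy_i\Bigr\|_Q^2>\frac L{32}\sum_i\|y_i\|_Q^2\text{ for some }Q\Bigr).$$

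Given the $y_i$, the function $f(Q)=\|\sum_ir_iy_i\|_Q^{2s}$ is a homogeneous polynomial of degree $s$. Khintchine's and Minkowski's inequalities give
$$E_rf(Q)^2\le\Bigl(4s\sum_i\|y_i\|_Q^2\Bigr)^{2s}.$$
By (D.2), (D.3) and Markov's inequality, the preceding bound is at most $2N(s)(128s/L)^{2s}\le2e^{-s}$.

*Step 3: the denominator.* As in the small-ball method of Mendelson (2015), we pass to a bounded function. Put $Z_i=\|\varepsilon_i\|_Q^2/\tau_Q$ and $w_i(Q)=Z_i/(1+Z_i)$. We have $EZ_i=1$, and A5 with Minkowski's inequality gives $EZ_i^2\le\kappa$. Hence
$$Ew_i\ge\frac{(EZ_i)^2}{E[Z_i(1+Z_i)]}\ge\frac1{1+\kappa}.$$

Let $t=(\nu/n)^{1/4}$. For large $C_0$ we have $t\le1/\{48(1+\kappa)\}$. Given the errors, consider
$$f(Q)=\prod_{i=1}^n(1+tr_iw_i)=\frac{\prod_i\{(1+tr_i)\|\varepsilon_i\|_Q^2+\tau_Q\}}{\prod_i\{\|\varepsilon_i\|_Q^2+\tau_Q\}}.$$
The denominator does not involve the signs, so $f$ lies in a space of dimension at most $N(n)$. Moreover,
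$$E_rf^2\le e^{nt^2},\qquad\log f\ge t\sum_ir_iw_i-nt^2.$$
From (D.3), Jensen's inequality and (D.2),
$$E\sup_Q\sum_ir_iw_i\le\frac{\log N(n)+3nt^2}{2t}\le6nt.$$
Symmetrization now gives $E\sup_Q\sum_i(Ew_i-w_i)\le12nt\le n/\{4(1+\kappa)\}$. By the bounded differences inequality,
$$\sum_i\|\varepsilon_i\|_Q^2\ge\tau_Q\sum_iw_i\ge\frac{n\tau_Q}{2(1+\kappa)}\qquad\text{for all }Q, \tag{D.5}$$
except with probability $\exp[-n/\{8(1+\kappa)^2\}]$. This is at most $e^{-s}$ for large $C_0$.

*Step 4: conclusion.* Apply (D.4) to an orthonormal basis of the column space of $X$. Using (D.5) and the leverage bound, we obtain, with probability at least $1-(2k+1)e^{-s}$,
$$\operatorname{tr}(Q\mathcal E'P_\omega\mathcal E)\le\frac{C_1s}n\operatorname{tr}(Q\mathcal E'\mathcal E)\qquad(Q\in\mathcal Q),$$
where $C_1=128e^5k(3\kappa+2)$. By (D.1), this extends to all weight matrices. If $C_0\ge2C_1$, then $C_1s/n\le1/2$, and the lemma follows from $(n-k)S_\omega=\mathcal E'\mathcal E-\mathcal E'P_\omega\mathcal E$. □

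### E. Proof of Theorem 2

Write $MGC_p(j|\alpha)=n-k+T(j)+\alpha k_j$, where
$$T(j)=\sup_{H\in\mathcal H}\frac{\operatorname{tr}\{HY'(P_\omega-P_j)YH'\}}{\operatorname{tr}(HS_\omega H')}\ge0.$$
Take $C=\max\{4C_0,2(k+1)\}$ and apply Lemma 2 with $s=\lfloor\alpha/(2C_0)\rfloor\to\infty$. Since $(P_\omega-P_{j_*})Y=(P_\omega-P_{j_*})\mathcal E$, we get $T(j_*)\le\alpha/2$ with probability tending to one. On this event, $j_*$ is preferred to all its proper supersets.

For $j\in\mathcal J_-$, the choice $H=I_p$ gives
$$T(j)^{1/2}\ge\frac{\delta_j-\|P_\omega\mathcal E\|_F}{(\operatorname{tr}S_\omega)^{1/2}}.$$
Here $E\|P_\omega\mathcal E\|_F^2=k\operatorname{tr}\Sigma_*$. Also, A5 and Chebyshev's inequality give
$$\operatorname{tr}S_\omega\le\|\mathcal E\|_F^2/(n-k)=\{1+o_P(1)\}\operatorname{tr}\Sigma_*.$$
By (2), with probability tending to one, $T(j)\ge\gamma n/2>T(j_*)+\alpha k$. Thus $j_*$ is also preferred to every $j\in\mathcal J_-$. □

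### F. Proof of Lemma 3

*Step 1: a moment bound.* Fix $\mu$, write $v=v_\mu$, and let $F$ be Haar distributed on $K$. We show that
$$E|v'Fv|^s\le D_\mu(s)^{-1/2}. \tag{F.1}$$
Take an Iwasawa decomposition $KAN$ of the connected group with Lie algebra $[\mathfrak g,\mathfrak g]$. Let $\bar N$ be opposite to $N$, and write $\bar n\in F(\bar n)e^{a(\bar n)}N$. Let $\rho$ be half the sum of the positive roots, so that $\rho(\beta)=\operatorname{ht}\beta$.

We use two results from Helgason (1984, Ch. I, §5 and Ch. IV, §6). First, if $f$ is right invariant under the centralizer of $A$ in $K$, then
$$\int_Kf(F)\,dF=\int_{\bar N}f(F(\bar n))e^{-2\rho(a(\bar n))}\,d\bar n$$
for a suitably normalized Haar measure. Second, in the split case, the Gindikin–Karpelevich formula states that
$$\int_{\bar N}e^{-(\xi+\rho)(a(\bar n))}\,d\bar n=\mathrm{const}\cdot\prod_{\beta>0}J(\xi(\beta)/2),\qquad J(x)=\frac{\Gamma(x)}{\Gamma(x+1/2)},$$
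whenever all $\xi(\beta)>0$.

The centralizer sends $v$ to $\pm v$. Also $v'\bar nv=1$, so $v'F(\bar n)v=e^{-\mu(a(\bar n))}$. Taking $\xi=\rho+s\mu$ and normalizing at $s=0$ gives
$$E|v'Fv|^s=\prod_{\beta>0}\frac{J(\{\operatorname{ht}\beta+s\mu(\beta)\}/2)}{J(\operatorname{ht}\beta/2)}.$$
The digamma function $\psi$ is concave, so $\psi(x+1/2)\ge\psi(x)+1/(2x)$. Hence $x^{1/2}J(x)$ is nonincreasing, which proves (F.1).

We now construct three priors.

*Step 2: many highest weights.* Let $M=\#\mathcal M$, and take one vector $v_\mu$ for each $\mu$. Choose $B\in\mathfrak a$ for which the numbers $b_\mu=\mu(B)$ are distinct. Let $\Sigma_0$ have eigenvalue $e^{-Lb_\mu^2}$ on $v_\mu$, and eigenvalue $\eta$ on the orthogonal complement of these vectors. Put $\theta^{(\mu)}=e^{-Lb_\mu^2/2}v_\mu$.

For $W=e^{2Lb_\mu B}$ we have ${\theta^{(\mu)}}'W\theta^{(\mu)}=e^{Lb_\mu^2}$, while
$$\operatorname{tr}(W\Sigma_0)\to e^{Lb_\mu^2}\sum_{\tilde\mu\in\mathcal M}e^{-L(b_\mu-b_{\tilde\mu})^2}\qquad(\eta\to0).$$
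Thus all pairs $(\theta^{(\mu)},\Sigma_0)$ are visible if we take $L$ large and then $\eta$ small. The $\theta^{(\mu)}$ are orthonormal with respect to $\Sigma_0^{-1}$. For the uniform prior on these pairs,
$$\chi^2=\frac{e^n-1}M\le\frac n{\log M}\qquad(n\le\log M). \tag{F.2}$$

*Step 3: a random highest weight vector.* Fix $\mu$, and let $\Pi$ be the projection onto one copy of $V_\mu$. Let $z=\pm Fv$ in this copy, with an independent random sign. For $0<\sigma\le1$, put
$$\Sigma_0=\Pi+\eta(I_p-\Pi),\qquad\theta=\sigma z,\qquad\Sigma=\Sigma_0-(1-\sigma^2)zz'.$$
Take $B$ in the open positive chamber. Since $K$ preserves $\mathfrak p$ under conjugation, $W=Fe^{LB}F'$ is a weight matrix. We have $\theta'W\theta=\sigma^2e^{L\mu(B)}$. By F1, the chosen copy contributes $\{\sigma^2+o(1)\}e^{L\mu(B)}$ to $\operatorname{tr}(W\Sigma)$ as $L\to\infty$.

So (4) holds for $L$ large and then $\eta$ small, uniformly in $F$. The triples $(\theta,\Sigma,W)$ form a compact set. Let $t=z'\tilde z$, where $\tilde z$ is an independent copy of $z$. Then $t$ is symmetric, and $|t|$ is distributed as $|v'Fv|$.

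First take $\sigma=1$. By (F.1) and $D_\mu(s)^{1/2}\ge(u_\mu/s)^s$,
$$\chi^2=Ee^{nt}-1\le\sum_{i\ge1}\frac{n^{2i}}{(2i)!\,D_\mu(2i)^{1/2}}\le\sum_{i\ge1}\Bigl(\frac{en}{u_\mu}\Bigr)^{2i}\le\frac{en}{u_\mu}\qquad\Bigl(n\le\frac{u_\mu}{2e}\Bigr). \tag{F.3}$$

Next let $\sigma$ be small. The likelihood ratio of the $i$th row $y$ is $f_i(z'y)/\varphi(z'y)$, where $f_i$ and $\varphi$ are the densities of $N(\sigma c_i,\sigma^2)$ and $N(0,1)$. The standard bivariate normal density $\varphi_t$ with correlation $t$ satisfies
$$\frac{\varphi_t(x,y)}{\varphi(x)\varphi(y)}\le(1-t^2)^{-1/2}e^{(x^2+y^2)/4}.$$
Consequently,
$$1+\chi^2\le E(1-t^2)^{-n/2}\prod_{i=1}^n\Bigl(\int e^{x^2/4}f_i(x)\,dx\Bigr)^2,$$
and the product tends to one as $\sigma\to0$.

Put $q=\lfloor d_\mu/2\rfloor$ and suppose that $n\le q$. Pairing consecutive factors in Lemma 1(i) gives $D_\mu(2i)\ge\binom{i+q}i^2$. By (F.1),
$$Et^{2i}\le\binom{i+q}i^{-1}=EZ^i,\qquad Z\sim\mathrm{Beta}(1,q).$$
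The power series of $(1-x)^{-n/2}$ has positive coefficients. Hence
$$E(1-t^2)^{-n/2}\le E(1-Z)^{-n/2}=\frac q{q-n/2}\le1+\frac nq.$$
In particular, $|t|<1$ almost surely. For sufficiently small $\sigma$, we conclude that
$$\chi^2\le2n/q\qquad(n\le q). \tag{F.4}$$

*Step 4: conclusion.* Choose $\mu$ maximizing $s_\mu$. By (3) and Lemma 1(iii), one of $\log M$, $u_\mu$ and $d_\mu$ is at least a positive absolute multiple of $\nu$. The corresponding bound among (F.2)–(F.4) proves the lemma. □

### G. Proofs of Theorem 3 and Corollary 1

By enlarging $C$, we may assume that Lemma 3 applies. Use it with $c=\sqrt n\,x_\ell/\|x_\ell\|$. For each pair in the prior, choose $H\in\mathcal H$ such that $H'H$ is proportional to $W$ and $\operatorname{tr}(H\Sigma H')=p$. Then (4) gives $\|H\theta\|^2\ge p/2$. For $\Sigma_0$, choose a scalar $H$ with the same trace normalization.

By compactness, the singular values of all these matrices $H$ are bounded away from zero. We can therefore fix $\theta_0$ such that $\|x_a\|^2\|H\theta_0\|^2\ge np/2$ for all of them and all $a\in j_0$. Add $\sum_{a\in j_0}x_a\theta_0'$ to the data under both the null law and the mixture, and call the resulting laws $P_0$ and $P_\pi$. This leaves $\chi^2$ unchanged, so
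$$P_0(\hat j=j_0)+P_\pi(\hat j=j_1)\le1+\tfrac12(Cn/\nu)^{1/2}.$$
Hence, under the null model or some model in the prior, the probability of correct selection is at most half the right side.

Transform that model by its matrix $H$. The probability is unchanged because $\hat j$ is invariant. In the second case, the new coefficient of $x_\ell$ is $\sqrt n\,H\theta/\|x_\ell\|$. In both cases the transformed model satisfies (5). This proves Theorem 3.

Part (i) of the corollary follows from Theorem 2. For (ii), Theorem 3 gives infinitely many $n$ with a model whose probability of correct selection is at most $3/4$. Infinitely many of these models share the same $j_*$. Completing them by arbitrary normal models satisfying (5) with that $j_*$ gives a sequence in $\mathcal N$.

In (iii), sufficiency follows from (i), since $\nu=1+\log p$. Conversely, suppose that $\log p\ge2\gamma_0n$ infinitely often for some $\gamma_0>0$. Multiply the vectors $\theta^{(\mu)}$ in Step 2 of Appendix F by $\gamma_0^{1/2}$. Along that subsequence, $\chi^2\le e^{\gamma_0n}/p\to0$. The transformed models still satisfy A1–A4, so the preceding argument excludes consistency. □
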